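# A Spectral Criterion for Nesterov's Acceleration: Necessary and Sufficient Conditions on the Gradient Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sequences of gradient correction coefficients $\{\beta_k\}$ give Nesterov's acceleration. The sequence is only assumed to be bounded. We attach to it a discrete Schrödinger operator built from $1-\beta_{k-1}-\beta_k$. With Nesterov's momentum, in both the strongly and general convex settings, the method accelerates if and only if the negative eigenvalues of this operator have a finite $3/2$-moment at some positive coupling. With stronger vanishing damping, it accelerates if and only if the moments over dyadic windows are bounded. Such moments also bound the logarithm of the worst-case error from above and below. For example, with a periodic correction and the best stepsize, the worst-case error after $N$ iterations has exact order $N^{-2}$, $N^{-5/3}$ or $N^{-1}$.

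## 1 Introduction

Momentum methods are a basic tool for minimizing smooth convex functions. The method of Nesterov (1983) attains the optimal rate. It differs from the heavy-ball method (Polyak, 1964) by a multiple of the difference of two successive gradients, called the gradient correction. This term is absent from the limiting ordinary differential equation (ODE) of Su et al. (2016), and it appears as Hessian damping in the high-resolution ODEs of Shi et al. (2022).

Fu and Tan (2023) studied a class of methods in which the correction coefficient $\beta_k$ varies with $k$. They proved acceleration when $\beta_k$ has a limit above $1/2$ and a monotonicity condition holds, and they observed that the ODEs do not reflect this threshold. They suggested that the limit assumption could be relaxed, and asked to what extent their conditions are necessary.

Much is now known for constant coefficients and strongly convex functions. Goujaud et al. (2023) showed that the heavy-ball method does not accelerate. Pokutta and Stellato (2026) found the exact rate of Nesterov's method. Pasechnyuk-Vilensky and Takáč (2026) showed that the threshold $1/2$ is necessary and found the exact leading rates above it. These results rest on time invariance, which allows worst cases to be built from cycles and spirals. For varying coefficients, Ma and Zhang (2026) gave a lower bound for heavy-ball schedules. We know of no characterization of acceleration for general correction sequences.

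We give such a characterization. Our contributions are as follows.

- We prove necessary and sufficient conditions for acceleration with an arbitrary bounded correction sequence, in both the strongly and general convex settings (Theorems 1 and 2). The conditions involve the eigenvalue moment of order $3/2$, which is familiar from Lieb and Thirring (1976) and Killip and Simon (2003).
- We bound the worst-case error at each iteration, from above and below, by exponentials of such moments (Theorem 3).
- We show that neither a limit nor an average of $\beta_k$ decides acceleration in general. Applying Nesterov's correction at every second step accelerates. Applying it twice and then skipping it twice does not, and the best attainable error then has order $N^{-5/3}$ (Section 4).

Section 5 outlines the analysis. All proofs are in the Supplement.

**Notation.** Let $\mathcal F_L$ be the class of convex functions on $\mathbb R^n$, for any $n$, that have an $L$-Lipschitz gradient and a minimizer $x^*$. Put $f^*=f(x^*)$. Let $\mathcal S_{\mu,L}$ be the $\mu$-strongly convex subclass. Index intervals consist of integers, and $\Delta a_k=a_k-a_{k-1}$. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, the positive constants $c,C$ depend only on the algorithm parameters, and not on $f$, $n$, $\mu$, $L$ or the stepsize $s$.

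## 2 Acceleration for strongly convex functions

### 2.1 Review of Nesterov's acceleration

We use the class of Fu and Tan (2023), started from $y_0=x_0$:
$$
y_{k+1}=x_k-\beta_ks\nabla f(x_k),\qquad
x_{k+1}=x_k-\gamma_ks\nabla f(x_k)+\sigma_{k+1}(y_{k+1}-y_k).\tag{1}
$$
With $\gamma_k=1$, Nesterov's method has $\beta_k=1$ and the heavy-ball method has $\beta_k=0$.

For $f\in\mathcal S_{\mu,L}$, the momentum is a constant $\sigma$ with $1-\sigma\asymp\sqrt{\mu s}$. The method is *accelerated* if there are $C_0,C_1,C>0$ such that
$$
f(x_k)-f^*\le CL\|x_0-x^*\|^2(1-C_1\sqrt{\mu s})^k\tag{2}
$$
for all $0<\mu\le L$, $f\in\mathcal S_{\mu,L}$, $0<s\le C_0/L$ and $k\ge1$. For constant $\beta$, Fu and Tan proved (2) when $\beta\ge1/2$ in the over-damped range. Under-damped cases were treated by Dobson et al. (2023) and Pasechnyuk-Vilensky and Takáč (2026).

### 2.2 Main results

The following assumption is in force throughout.

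**Assumption 1.** For some $B$ and all $k$, we have $0\le\sigma_{k+1}\le1$, $|\beta_k|\le B$ and $|\gamma_k-1|\le B(1-\sigma_{k+1})$. The sequence $\{\beta_k\}$ does not depend on $\mu$, $L$ or $s$.

Define the *deficit*
$$d_k=1-\beta_{k-1}-\beta_k.$$
For a finite interval $I\subset\mathbb N=\{1,2,\dots\}$ and $\lambda>0$, let $A_\lambda(I)$ be the symmetric tridiagonal matrix with diagonal entries $2-\lambda d_k$, $k\in I$, and off-diagonal entries $-1$. This is a discrete Schrödinger operator with Dirichlet boundary conditions. Summing over its negative eigenvalues $E$, put
$$
S_\lambda(I)=\frac1\lambda\sum_{E<0}|E|^{3/2},\qquad S_\lambda(\mathbb N)=\sup_NS_\lambda([1,N]).\tag{3}
$$

**Theorem 1.** *Suppose that $\sigma_{k+1}=\sigma$ with $1-\sigma\asymp\sqrt{\mu s}$. Then (1) is accelerated if and only if*
$$
S_\lambda(\mathbb N)<\infty\quad\text{for some }\lambda>0.\tag{4}
$$

The criterion does not depend on the damping constant. It holds, for example, if the positive part of $d_k$ is square summable. Section 4 shows that oscillating deficits can be much larger.

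## 3 Acceleration for general convex functions

### 3.1 Review of Nesterov's acceleration

For $f\in\mathcal F_L$, consider momentum sequences with
$$
1-\sigma_{k+1}=\frac{r+1}{k}+O(k^{-3/2}),\qquad r\ge2.\tag{5}
$$
Both $\sigma_{k+1}=k/(k+3)$ and the recursive choice of Nesterov (1983) have $r=2$. The method is *accelerated* if there are $C_0,C>0$ such that
$$
f(x_k)-f^*\le \frac{C\|x_0-x^*\|^2}{sk^2}\tag{6}
$$
for all $L>0$, $f\in\mathcal F_L$, $0<s\le C_0/L$ and $k\ge1$. Shi et al. (2022) proved (6) for constant $\beta>1/2$. Fu and Tan (2023) extended it to the convergent sequences described in Section 1.

### 3.2 Main results

**Theorem 2.** *Suppose that (5) holds.*

*(i) If $r=2$, then (1) is accelerated if and only if (4) holds. If (4) fails, then for every $L,s>0$ there are a convex $L$-smooth function on a Hilbert space, having a minimizer, and a starting point such that $k^2(f(x_k)-f^*)\to\infty$.*

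*(ii) If $r>2$, then (1) is accelerated if and only if*
$$
\sup_{T\in\mathbb N}S_\lambda([T,4T])<\infty\quad\text{for some }\lambda>0.\tag{7}
$$

Thus the strongly convex method and the method with $r=2$ accelerate for exactly the same correction sequences.

The next result also describes methods that do not accelerate. Define the normalized worst-case error
$$
P_N(\ell)=\sup_{f\in\mathcal F_L,\ x_0\ne x^*}\frac{sN^2\,(f(x_N)-f^*)}{\|x_0-x^*\|^2},\qquad \ell=sL.
$$

**Theorem 3.** *Suppose that (5) holds. There are $c,C,C_0>0$ such that, for $N\ge8$ and $T=\lfloor N/8\rfloor$,*
$$
\begin{aligned}
P_N(\ell)&\le C\exp\{C\,S_{C\ell}([1,N])\}&&(0<\ell\le C_0),\\
P_N(\ell)&\ge c\,\min(1,\ell N^2)\exp\{c\,S_{c\ell}([T,4T])\}&&(0<\ell\le1).
\end{aligned}
$$

## 4 ODE connection and comparison

The limiting ODE does not involve $\beta_k$, and formal averaging in the high-resolution ODE retains only its mean. The following examples show that the discrete method depends on more.

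Under (5), let
$$\mathrm{err}_N=\inf_{0<\ell\le1}\frac{P_N(\ell)}{\ell N^2}.$$
This is the worst-case error, in units of $L\|x_0-x^*\|^2$, when the stepsize $s\le1/L$ is tuned to the horizon $N$.

**Corollary 1.** *Let $\{\beta_k\}$ be periodic with mean $\bar\beta$.*

*(i) If $\bar\beta>1/2$, or if $\beta_{k-1}+\beta_k=1$ for all $k$, then (4) holds and $\mathrm{err}_N\asymp N^{-2}$.*

*(ii) In all other cases with $\bar\beta=1/2$, (7) fails and $\mathrm{err}_N\asymp N^{-5/3}$.*

*(iii) If $\bar\beta<1/2$, then (7) fails and $\mathrm{err}_N\asymp N^{-1}$.*

The patterns $1,0,1,0,\dots$ and $1,1,0,0,\dots$ have the same mean, but they fall in cases (i) and (ii), respectively.

**Corollary 2.** *(i) Let $\beta_k=\frac12+k^{-b}\sin k$ for $k\ge1$, with $b>0$. Then (4) holds if and only if $b>1/4$, and (7) holds if and only if $b\ge1/4$.*

*(ii) Let the $\beta_k$ be independent and identically distributed, with $\Pr(\beta_k<1/2)>0$. Then (7) fails for almost every realization.*

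In part (ii), the worst case is taken after the sequence has been drawn.

## 5 Outlines of the analyses

Replace $f$ by $s(f-f^*)$, which is $\ell$-smooth with $\ell=sL$. Put
$$f_k=f(x_k),\quad g_k=\nabla f(x_k),\quad v_k=x_{k+1}-y_{k+1},\quad \varepsilon_k=1-\sigma_{k+1},\quad b_k=\gamma_k-\varepsilon_k\beta_k.$$
Then $b_k=1+O(\varepsilon_k)$, and (1) becomes
$$
v_k=(1-\varepsilon_k)v_{k-1}-b_kg_k,\qquad x_{k+1}=x_k+v_k-\beta_kg_k,\qquad v_{-1}=0.\tag{8}
$$
By *data* we mean vectors satisfying (8), numbers $f_k$, and an additional point $x_*$ with $g_*=0$ and $f_*=0$. Define
$$
D(j,k)=f_k-f_j-\langle g_j,x_k-x_j\rangle-\frac{\|g_k-g_j\|^2}{2\ell},\qquad \delta_k=D(k,k-1).
$$
Data in a Hilbert space come from a convex $\ell$-smooth function if and only if $D(j,k)\ge0$ for all indices, including $*$. See Taylor et al. (2017) for finite sets and Azagra and Mudarra (2017) for arbitrary sets. Finitely many data span a finite-dimensional space.

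**Step 1. Differencing a Hamiltonian.** Let $H_k=f_k+\frac12\|v_k\|^2-\frac12\beta_k\|g_k\|^2$. Expand $\|v_k\|^2$ by (8), substitute the definition of $\delta_k$, and polarize $\langle g_k,g_{k-1}\rangle$. For any data, this gives
$$
\begin{aligned}
\Delta H_k={}&-\Big(\varepsilon_k-\frac{\varepsilon_k^2}2\Big)\|v_{k-1}\|^2+\frac{d_k}2\|g_k\|^2-\frac12\Big(\frac1\ell-\beta_{k-1}\Big)\|\Delta g_k\|^2-\delta_k\\
&+O\big(\varepsilon_k|\langle g_k,v_{k-1}\rangle|+\varepsilon_k\|g_k\|^2\big).
\end{aligned}\tag{9}
$$

**Step 2. Rewriting the criterion.** If the velocity turns through a small angle $\psi_k$ at step $k$, then (9) suggests measuring the energy produced by
$$
G_\lambda(I)=\sup_{\psi\text{ supported in }I}\ \sum_{k\in\mathbb Z}\Big\{d_k\psi_k^2-\frac{(\Delta\psi_k)^2+\psi_k^4}{\lambda}\Big\}.
$$

**Lemma 1.** *(i) $S_\lambda$ is superadditive over disjoint subintervals, and $S_{\theta\lambda}\le\theta^{1/2}S_\lambda$ for $0<\theta\le1$.*

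*(ii) For $0<\lambda\le1$,*
$$S_{\lambda/2}(I)\lesssim G_\lambda(I)\lesssim S_\lambda(I),\qquad G_\lambda(I)\le\frac\lambda4\sum_{k\in I}(d_k)_+^2.$$

*(iii) For $0<\lambda\le1$, $G_\lambda([1,N])\le2\sum_{j\ge0}G_\lambda([2^j,2^{j+2}])+C/\lambda$.*

**Step 3. Bounding the energy produced.** For a true trajectory and small $\ell$, we have $H_k\asymp f_k+\|v_k\|^2$ and $\|g_k\|^2\lesssim\ell H_k$. Put $\Pi_k=\Delta H_k+\varepsilon_k\|v_{k-1}\|^2$.

**Lemma 2.** *There is a constant $C_2$ such that the following holds for small $\ell$. Let $\pi_k>0$ satisfy $|\pi_k/\pi_{k-1}-1|\lesssim\varepsilon_k$ and $\pi_k\asymp\pi_{k-1}$. Let $M_0=\max_{m\le k\le n}\pi_k^2H_k$ and $M\ge M_0$. For any fixed constant $C_*$,*
$$
\sum_{k=m+1}^n\Big\{\pi_k^2\Pi_k+C_*\varepsilon_k\pi_k(\|g_k\|+\|g_{k-1}\|)\sqrt M\Big\}
\lesssim\big\{S_{C_2\ell}((m,n])+\sqrt\ell\big\}M_0+M\sum_{k=m+1}^n\varepsilon_k^{4/3}.
$$

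Combining Lemma 2 with Lyapunov functions of the form used for the ODEs gives all our upper bounds.

**Step 4. Realizing the energy produced.** We construct a convex function on which the velocity turns through nearly optimal angles. The velocity keeps turning into new dimensions, so the trajectory never returns to an earlier position.

**Lemma 3.** *There are $\Lambda,\lambda_0>0$ with the following property. Let $\lambda\le\lambda_0$ and $T\ge1/\lambda$. Suppose either that (5) holds, $I=[T,4T]$ and $\lfloor N/8\rfloor=T$, or that $\varepsilon_k\equiv0$, $I=[T,T']$ and $N=T'+2T$. If $G_\lambda(I)>0$, there are $f\in\mathcal F_{\Lambda\lambda}$ and $x_0\ne x^*$ such that*
$$f_N\gtrsim e^{G_\lambda(I)/2}\,\|x_0-x^*\|^2/T^2.$$

**Step 5. Accumulating gains when $r=2$.** Lemma 3 loses a constant factor on each dyadic window. For Theorem 2(i), the losses must be summable. We arrange this by storing the energy in a slowly turning reservoir.

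## 6 Conclusion

Under Assumption 1, and for the momentum sequences considered, one spectral quantity decides acceleration. This answers the necessity question of Fu and Tan (2023) for the gradient correction. Our criteria concern small constant values of $sL$ and worst cases over all dimensions. We do not determine the largest admissible stepsize, and we do not treat general sequences $\gamma_k$.

# Supplementary Material

## I Spectral estimates

For related reverse Lieb–Thirring estimates, see Damanik and Remling (2007).

### I.1 Proof of Lemma 1

Write $A=A_\lambda(I)$ and let $A_-$ be its negative part. For any orthonormal family $\{\phi^i\}$, Jensen's inequality gives
$$
\sum_i\langle\phi^i,A_-\phi^i\rangle^{3/2}\le\operatorname{tr}A_-^{3/2}.\tag{S1}
$$

(i) Apply (S1) to the eigenvectors belonging to the subintervals. The scaling bound follows from $A_{\theta\lambda}\succeq\theta A_\lambda$.

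(ii) The last bound follows by dropping $(\Delta\psi_k)^2$ and maximizing termwise. If $G_\lambda(I)=0$, then $A\succeq0$ and the other bounds are trivial.

Otherwise take a maximizer $\psi\ge0$. It solves $A\psi+2\psi^3=0$, so it is positive on $I$. Moreover, $\max\psi^2\lesssim\lambda$ and $\lambda G_\lambda(I)=Q:=\sum\psi_k^4$. For any sequence $\chi$, summation by parts gives
$$
\langle\chi\psi,(A+2\psi^2)\chi\psi\rangle=\sum_k\psi_{k-1}\psi_k(\Delta\chi_k)^2.\tag{S2}
$$
Hence $A+2\psi^2\succeq0$, and so $A_{\lambda/2}=\frac12(A+A_0)\succeq\frac12(A_0-2\psi^2)$. The discrete Lieb–Thirring inequality (Hundertmark and Simon, 2002) states that $\operatorname{tr}(A_0-U)_-^{3/2}\le C\sum U_k^2$ for diagonal $U\ge0$. Therefore $S_{\lambda/2}\lesssim G_\lambda$.

For the converse, let $\Delta\theta_k=(\psi_{k-1}+\psi_k)/2$. Put $\chi^i_k=\cos(\theta_k-i\pi/2)$ if $|\theta_k-i\pi/2|<\pi/2$, and $\chi^i_k=0$ otherwise. Then
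$$\sum_i(\chi_k^i)^2=1,\qquad \sum_i(\Delta\chi_k^i)^2\le(\Delta\theta_k)^2.$$
By (S2), $\sum_i\langle\chi^i\psi,A\chi^i\psi\rangle\le-Q$.

Let $m_i=\|\chi^i\psi\|^2$. The sum of $\psi_k$ over the support of $\chi^i$ is bounded by a constant, so Hölder's inequality gives $\sum m_i^3\lesssim Q$. The vectors $\chi^i\psi$ with $i$ of a given parity have disjoint supports. By Hölder's inequality and (S1),
$$Q\le(2\operatorname{tr}A_-^{3/2})^{2/3}\Big(\sum m_i^3\Big)^{1/3}.$$
Hence $Q\lesssim\operatorname{tr}A_-^{3/2}$.

(iii) Use the same partition with $\theta_k=\frac\pi2\log_2k$. For any $\psi$ supported in $[1,N]$,
$$\sum_{i,k}\{\Delta(\chi^i\psi)_k\}^2\le\sum(\Delta\psi_k)^2+C\sum\frac{\psi_k^2}{k^2}\le\sum(\Delta\psi_k)^2+\frac12\sum\psi_k^4+C.$$
Also $\sum_i(\chi_k^i\psi_k)^4\le\psi_k^4$. Halving the quartic term doubles the supremum, which proves the claim. $\square$

### I.2 A regular turning profile

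Call a positive sequence $\{\kappa_k\}_{k\in\mathbb Z}$ *admissible* if
$$
\kappa_k\le C_3\sqrt\lambda,\qquad|\Delta\kappa_k|\le C_3\sqrt\lambda\,\kappa_k,\qquad|\Delta\kappa_{k+1}-\Delta\kappa_k|\le C_3\lambda\kappa_k,
$$
where $C_3$ is a sufficiently large constant. Put $d_k=0$ for $k\le0$.

**Lemma S1.** *Let $\lambda$ be small and $G_\lambda(I)>0$. There is an admissible $\psi$ with $\psi_k\lesssim\sqrt\lambda\,e^{-c\sqrt\lambda\operatorname{dist}(k,I)}$ such that $w_k=\{\psi_k^4+(\Delta\psi_k)^2\}/\lambda$ satisfies $\sum w_k\ge G_\lambda(I)$ and, for every $n$,*
$$\sum_{k\le n}w_k-C\psi_n\le\sum_{k\le n}d_k\psi_k^2\le2\sum_{k\le n}w_k+C.$$

**Proof.** Let $\tilde d_k=d_k$ on $I$ and $\tilde d_k=-(1+2B)$ elsewhere, so that $\tilde d\le d$. Maximize the functional defining $G_\lambda$, with $\tilde d$ in place of $d$, over square-summable sequences on $\mathbb Z$. Its negative is coercive and weakly lower semicontinuous, so there is a nonzero maximizer $\psi\ge0$. It satisfies
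$$\psi_{k+1}-2\psi_k+\psi_{k-1}=(2\psi_k^2-\lambda\tilde d_k)\psi_k,\qquad \lambda^{-1}\sum\psi_k^4\ge G_\lambda(I).$$
The maximum principle gives positivity, the bound $\psi^2\lesssim\lambda$, and the exponential decay.

Thus $\psi_{k+1}+\psi_{k-1}\le2\cosh(t)\psi_k$ for some $t\asymp\sqrt\lambda$. If a ratio $\psi_{k+1}/\psi_k$ were below $e^{-t}$, this recursion would make the later ratios decrease and eventually become nonpositive. The same holds in the reverse direction. Hence $\psi$ is admissible.

Finally, multiply the equation by $\psi_k$ and sum:
$$\lambda\sum_{k\le n}\tilde d_k\psi_k^2=\sum_{k\le n}\{2\psi_k^4+(\Delta\psi_k)^2\}-\psi_n\Delta\psi_{n+1}.$$
Since $0\le\sum_{k\le n}(d_k-\tilde d_k)\psi_k^2\lesssim\sqrt\lambda$, the result follows. $\square$

## II Upper bounds

In this section $x^*=0$.

### II.1 Proof of Lemma 2

Put $\tilde g_k=\pi_kg_k$ and $\tilde v_k=\pi_kv_k$. Then
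$$\|\tilde g_k\|^2\lesssim\ell M_0,\qquad \|\tilde v_k\|^2\lesssim M_0,\qquad \Delta\tilde v_k=-\tilde g_k+O(\varepsilon_k\sqrt{M_0}).$$
Pair the last identity with $\|\tilde g_k\|^2\tilde g_k$ and sum by parts, as in the proof of the Gagliardo–Nirenberg inequality:
$$
\sum\|\tilde g_k\|^4\lesssim\ell^{3/2}M_0^2+\sqrt{M_0}\sum\big\{(\|\tilde g_k\|^2+\|\tilde g_{k-1}\|^2)\|\Delta\tilde g_k\|+\varepsilon_k\|\tilde g_k\|^3\big\}.
$$
Let $\mathcal D=\sum\pi_k^2\|\Delta g_k\|^2$. By Young's inequality, there is a constant $C'$ such that
$$
\sum\|\Delta\tilde g_k\|^2+\frac1{M_0}\sum\|\tilde g_k\|^4\le C'\mathcal D+C\ell M_0\Big(\sqrt\ell+\sum\varepsilon_k^2\Big).\tag{S3}
$$

Test $G_\lambda((m,n])$ with
$$\psi_k=\min\{1,\sqrt\ell(k-m),\sqrt\ell(n+1-k)\}\,\|\tilde g_k\|/\sqrt{M_0}.$$
The cutoff affects $O(\ell^{-1/2})$ indices. Hence
$$\sum d_k\|\tilde g_k\|^2\le M_0\Big(\sum d_k\psi_k^2+C\sqrt\ell\Big),\qquad \sum(\Delta\psi_k)^2\le\frac2{M_0}\sum\|\Delta\tilde g_k\|^2+C\ell^{3/2}.$$
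Take $C_2=16C'$ and $\lambda=C_2\ell$. By (S3) and Lemma 1,
$$\frac12\sum d_k\|\tilde g_k\|^2\le\frac{\mathcal D}{16\ell}+CM_0\Big\{S_\lambda((m,n])+\sqrt\ell+\sum\varepsilon_k^2\Big\}.$$

The remaining positive terms, from (9) and from the statement of the lemma, are bounded using
$$C\varepsilon_k\|\tilde g_i\|\sqrt M\le\|\tilde g_i\|^4/M_0+C''M\varepsilon_k^{4/3},\qquad i\in\{k-1,k\},$$
and then (S3). For small $\ell$, the term $-\mathcal D/(4\ell)$ supplied by (9) absorbs all multiples of $\mathcal D$. $\square$

We will also use the identity
$$
\Delta\langle x_k,v_k\rangle=\|v_{k-1}\|^2-b_k\langle g_k,x_k\rangle-\varepsilon_k\langle x_k,v_{k-1}\rangle-\beta_{k-1}\langle g_{k-1},v_{k-1}\rangle,\tag{S4}
$$
together with $\langle g_k,x_k\rangle\ge f_k$ and $|\Delta f_k|\le(\|g_k\|+\|g_{k-1}\|)\|\Delta x_k\|$.

### II.2 Sufficiency in Theorem 1

Here $\varepsilon_k=\varepsilon$, and strong convexity gives $\varepsilon^2\|x_k\|^2\lesssim f_k$. For a small constant $\alpha$, the function $V_k=H_k+\alpha\varepsilon\langle x_k,v_k\rangle$ is comparable to $H_k$.

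Consider a window $[m,m+n]$ with $n=\lceil1/\varepsilon\rceil$, and let $M$ be the maximum of $H_k$ on it. By (S4),
$$\Delta V_k\le\Pi_k-c\varepsilon V_{k-1}+C\varepsilon(\|g_k\|+\|g_{k-1}\|)\sqrt M.$$
Apply Lemma 2 with $\pi_k=1$. For $j\le k$ in the window,
$$V_k+c\varepsilon\sum_{j\le i<k}V_i\le V_j+\eta M.$$
Here $\eta\to0$ as $\ell\to0$, by (4), Lemma 1(i) and $\varepsilon\lesssim\sqrt\ell$.

It follows first that $M\lesssim V_m$, and then that $V_i\ge V_{m+n}-C\eta V_m$ throughout the window. Therefore $(1+c)V_{m+n}\le(1+C\eta)V_m$. For small $\ell$ this is a contraction by a fixed factor. Since $V_0\lesssim f_0$, we obtain (2). $\square$

### II.3 Sufficiency in Theorem 2 and the upper bound in Theorem 3

Let $\alpha=(r+2)/2$. Following the form of the energies in Su et al. (2016), define
$$V_k=k^2H_k+\alpha k\langle x_k,v_k\rangle+\frac{\alpha r}2\|x_k\|^2,\qquad\mathcal E_k=k^2H_k+\|x_k\|^2.$$
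Fix a large $k_0$. For $k\le k_0$ we have $\mathcal E_k\lesssim\|x_0\|^2$. For $k_0\le m\le n$, let $M=\max_{[m,n]}\mathcal E_k$. By (5) and (S4), for $m<k\le n$,
$$
\Delta V_k\le k^2\Pi_k-\frac{r-2}2k\big(f_k+\|v_{k-1}\|^2\big)+C\sqrt M(\|g_k\|+\|g_{k-1}\|)+CMk^{-3/2}.\tag{S5}
$$

We claim that
$$
M\lesssim\mathcal E_m+\max_{[m,n]}V_k.\tag{S6}
$$
For $r>2$, this holds because $V_k\asymp\mathcal E_k$. For $r=2$, we have $V_k\asymp k^2f_k+\|kv_k+2x_k\|^2$ and
$$x_{k+1}=\Big(1-\frac2k\Big)x_k+\frac1k\,(kv_k+2x_k-k\beta_kg_k).$$
So $\|x_{k+1}\|\le\max\{\|x_k\|,C\sqrt{V_k}\}$, which gives (S6).

Apply Lemma 2 with $\pi_k=k$ to (S5). If $k_0$ is large, $\ell$ is small and $S_{C_2\ell}((m,n])\le c$ for a small constant $c$, then (S6) gives $M\le C\mathcal E_m$.

Split $(k_0,N]$ greedily into maximal intervals with $S_{C_2\ell}\le c$. This is possible because single indices have $S_{C_2\ell}=0$. The union of any two consecutive intervals violates the bound. By superadditivity, there are at most $2+2S_{C_2\ell}([1,N])/c$ intervals. This proves the upper bound in Theorem 3, and hence sufficiency in Theorem 2(i).

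Now let $r>2$ and assume (7). By Lemma 1(i),
$$\eta:=\sup_TS_{C_2\ell}([T,4T])+\sqrt\ell\to0\quad\text{as }\ell\to0.$$
For small $\ell$, Lemma 2 with $\pi_k=1$ gives $H_{k'}\le2H_k$ whenever $k_0\le k\le k'\le4k$.

Let $M_i$ be the maximum of $k^2H_k$ on $[2^ik_0,2^{i+1}k_0]\cap[k_0,n]$. Averaging the last inequality over the preceding block gives
$$\sum_iM_i\lesssim\mathcal E_{k_0}+\sum_{k_0<k<n}kH_k.$$
Now sum (S5), applying Lemma 2 on each block:
$$V_n+c\sum_{k_0<k<n}kH_k\le V_{k_0}+C\eta\sum_iM_i+Ck_0^{-1/3}\max_{[k_0,n]}\mathcal E_k.$$
For small $\eta$ and large $k_0$, this yields $\sup_n\mathcal E_n\lesssim\mathcal E_{k_0}$, and (6) follows. $\square$

## III Lower bounds

Put $p_k=x_k-g_k/\ell$. For any data, telescoping gives
$$
D(j,k)=\begin{cases}\displaystyle\sum_{j<t\le i\le k}\langle\Delta g_t,\Delta p_i\rangle-\sum_{j<i\le k}\delta_i,&k>j,\\[3mm] \displaystyle\sum_{k<i<t\le j}\langle\Delta g_t,\Delta p_i\rangle+\sum_{k<i\le j}\delta_i,&k<j.\end{cases}\tag{S7}
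$$
We use this for nearby indices. For distant indices we use
$$
D(j,k)\ge\Big(f_k-\frac{\|g_k\|^2}\ell\Big)-\Big(f_j+\frac{\|g_j\|^2}\ell\Big)-\langle g_j,x_k-x_j\rangle.\tag{S8}
$$

The function $\rho=\operatorname{sech}$ is smooth and positive definite. So there is a smooth curve $\Gamma$ in a Hilbert space with $\langle\Gamma(\theta),\Gamma(\theta')\rangle=\rho(\theta-\theta')$. We have $\rho'=-\rho\tanh$, $\rho''(0)=-1$ and $|\rho''|\le\rho$.

### III.1 A trajectory with prescribed turning angles

**Lemma S2.** *There are constants $C_4$, $c_0$, $\Lambda\ge8C_4$ and $\lambda_0$ with the following property. Let $\lambda\le\lambda_0$, $\ell=\Lambda\lambda$ and $n=\lceil c_0/\sqrt\lambda\rceil$. Let $\kappa$ be admissible, and let $J=[m,M]$ satisfy $\bar\varepsilon:=\max_J\varepsilon_k\le C_3\lambda$. Put*
$$\Delta\theta_k=\kappa_k,\qquad e_k=\kappa_k^4+(\Delta\kappa_k)^2+\bar\varepsilon\kappa_k^2.$$
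*For any initial speed $u_{m-1}>0$, there are data on $J$, with $v_k=u_k\Gamma(\theta_k)$ for $m-1\le k\le M$, such that the following hold.*

*(a) For some $c_i\in[0,C_4]$,*
$$\log\frac{u_k^2}{u_{m-1}^2}=\sum_{i=m}^k\Big\{2\log(1-\varepsilon_i)+d_i\kappa_i^2-\frac{c_ie_i}\ell\Big\}+O\Big(\frac{\kappa_k^2+\kappa_m^2}\ell\Big).$$

*(b) We have $\|g_k\|\lesssim u_k\kappa_k$, $\ \|\Delta g_k\|\lesssim u_k(|\Delta\kappa_k|+\kappa_k^2+\bar\varepsilon\kappa_k)$, $\ \delta_k\lesssim u_k^2\kappa_k^2$, and $\|g_k\|^2/\ell\le f_k\lesssim u_k^2\kappa_k^2/\ell$.*

*(c) For $j\ne k$ in $J$, $D(j,k)\gtrsim u_j^2\kappa_j^4+u_k^2\kappa_k^4$.*

*(d) If $|i-j|\ge n/2$, then $-\langle g_j,\Delta x_{i+1}\rangle$ has the sign of $i-j$. If $|i-j|\le n$, it is $O(u_j^2\kappa_j^2/\sqrt\lambda)$. If $|k-j|>n$, then $-\langle g_j,x_k-x_j\rangle\ge f_j+\|g_j\|^2/\ell$.*

**Proof.** We choose $C_4$ large, then $c_0$ small, then $\Lambda$ large, and finally $\lambda_0$ so that $\Lambda\sqrt{\lambda_0}$ is small. Implied constants do not depend on these choices.

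*Construction.* Let $\nu=4C_3\sqrt\lambda$ and $\xi_{m-1}=0$. Define
$$
\xi_k=(1-\nu)\xi_{k-1}+\tfrac12d_k\kappa_k^2,\qquad\zeta_k=2\nu\xi_{k-1}-C_4e_k/\ell,
$$
$$
(1-\zeta_k)h_k^2=(1-\varepsilon_k)^2h_{k-1}^2,\qquad u_k^2=h_k^2(1-4\kappa_k^2/\ell).
$$
The velocities determine $g_k$ and $x_k$ through (8). Set
$$f_k=h_k^2(2\kappa_k^2/\ell+\xi_k)+\tfrac12\beta_k\|g_k\|^2,\qquad\text{so that}\qquad H_k=h_k^2(\tfrac12+\xi_k).$$
Admissibility gives
$$e_k\lesssim\lambda\kappa_k^2,\qquad|\xi_k|\lesssim\kappa_k^2/\sqrt\lambda,\qquad|\zeta_k|\lesssim\kappa_k^2,\qquad|\Delta\zeta_k|\lesssim C_4\kappa_k^2/\Lambda.$$
Since $2\nu\xi_{k-1}=d_k\kappa_k^2-2\Delta\xi_k$, part (a) follows.

*Gradients.* Define $\eta_k$ by $1-\eta_k=(1-\varepsilon_k)u_{k-1}/u_k$. Then
$$2\log(1-\eta_k)=\log(1-\zeta_k)-\Delta\log(1-4\kappa_k^2/\ell),$$
and therefore
$$|\eta_k|\lesssim\kappa_k^2+\frac{\kappa_k|\Delta\kappa_k|}\ell\lesssim\frac{\kappa_k^2}{\Lambda\sqrt\lambda},\qquad|\Delta\eta_k|\lesssim\frac{C_4\kappa_k^2}\Lambda.$$
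By (8),
$$
g_k=\frac{u_k}{b_k}\big\{(1-\eta_k)\Gamma(\theta_{k-1})-\Gamma(\theta_k)\big\}.\tag{S9}
$$
Taylor expansion gives the bounds on $g_k$ and $\Delta g_k$ in (b). It also gives
$$\|g_k\|^2=h_k^2\{\kappa_k^2+O(e_k/\ell)\},\qquad|\langle g_k,v_{k-1}\rangle|\lesssim h_k^2\kappa_k^2/\ell.$$
In particular, $f_k-\|g_k\|^2/\ell\asymp u_k^2\kappa_k^2/\ell$. Substitution in (9) yields
$$\frac{\delta_k}{h_k^2}=-\frac{\zeta_k}2-\Delta\xi_k+\frac{d_k\kappa_k^2}2+O\Big(\frac{e_k}\ell\Big)=\Big\{\frac{C_4}2+O(1)\Big\}\frac{e_k}\ell.$$
For large $C_4$, we get $u_k^2\kappa_k^4\le\delta_k\lesssim C_4u_k^2\kappa_k^2/\Lambda$. This completes (b).

*Nearby pairs.* Within distance $n+2$ of $j$, both $\kappa$ and $u$ vary by factors $1+O(c_0)$, and the angle varies by $O(c_0\kappa_j/\sqrt\lambda)$. Fix $i$ in this range and put $z_t=\theta_t-\theta_{i-1}$. By (S9),
$$
\langle g_t,\Gamma(\theta_{i-1})\rangle=\frac{u_t}{b_t}\big\{\rho(z_{t-1})-\rho(z_t)-\eta_t\rho(z_{t-1})\big\}.\tag{S10}
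$$
The expression in braces is $O(\kappa_j^2/\sqrt\lambda)$, and $u_t/b_t$ changes by a factor $1+O(\sqrt\lambda/\Lambda)$ per step. The difference in $t$ of the expression in braces is
$$-\rho'(z_{t-1})\Delta\kappa_t-\rho''(z_{t-1})\frac{\kappa_t^2+\kappa_{t-1}^2}2+O\Big(\frac{C_4\kappa_j^2}\Lambda\Big)=\kappa_j^2\Big\{1+O\Big(c_0+\frac{C_4}\Lambda\Big)\Big\}.$$
Now $\Delta p_i=v_{i-1}-\beta_{i-1}g_{i-1}-\Delta g_i/\ell$. By (b), the last two terms contribute $O(u_j^2\kappa_j^2/\Lambda)$ to $\langle\Delta g_t,\Delta p_i\rangle$. Thus $\langle\Delta g_t,\Delta p_i\rangle\ge u_j^2\kappa_j^2/2$, and (S7) proves (c) for $|k-j|\le n$.

*Distant pairs.* By (S9), for any real $z$,
$$
-\langle g_j,\Gamma(\theta_j+z)\rangle=\frac{u_j\kappa_j}{b_j}\rho(z)\Big\{\tanh z+O\Big(\frac{\kappa_j}{\Lambda\sqrt\lambda}\Big)\Big\}.\tag{S11}
$$
For $z=\theta_i-\theta_j$, we also have $|\langle g_j,g_i\rangle|\lesssim u_iu_j\kappa_i\kappa_j\rho(z)$. Hence
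$$
-\langle g_j,\Delta x_{i+1}\rangle=\frac{u_iu_j\kappa_j}{b_j}\rho(z)\Big\{\tanh z+O\Big(\frac{\kappa_j}{\Lambda\sqrt\lambda}+\kappa_i\Big)\Big\}.\tag{S12}
$$
If $|i-j|\ge n/2$, then $|\tanh z|\gtrsim n\max(\kappa_i,\kappa_j)$, which dominates the error term. This proves the first two claims in (d). Summing (S12) for $|k-j|>n$ gives
$$-\langle g_j,x_k-x_j\rangle\ge\Big(cc_0^2-\frac{Cc_0}\Lambda\Big)\frac{u_j^2\kappa_j^2}\lambda.$$
For large $\Lambda$, this exceeds $f_j+\|g_j\|^2/\ell+u_j^2\kappa_j^4$. This proves the rest of (d), and (S8) gives the rest of (c). $\square$

### III.2 Proof of Lemma 3

Apply Lemma S2 with $\kappa=\psi$ from Lemma S1, $m=\lceil T/2\rceil$ and $M=m+\max I$. Since $T\ge1/\lambda$ is large, $\kappa_k\le T^{-10}$ within distance $n+1$ of $m$ or $M$. Put $u=u_{m-1}$ and $u'=u_M$. We have $e_k\le2\lambda w_k+\bar\varepsilon^2$ and $\sum_J\varepsilon_k\lesssim1$. Part (a) and Lemma S1 then give
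$$u'^2\gtrsim e^{G_\lambda(I)/2}u^2.$$
We attach a linear ramp at each end. Let $\Gamma_0=\Gamma(\theta_{m-1})$ and $\Gamma_1=\Gamma(\theta_M)$.

For $k<m$, take $g_k=-a\Gamma_0$, with $a$ chosen so that the trajectory from rest has $v_{m-1}=u\Gamma_0$. Under a constant gradient, the speed is asymptotically linear in $k$. Hence $a\asymp u/T$, and $x_k=x_m-t_k\Gamma_0$ with $3u/4\le t_k\lesssim uT$. Set $f_k=a(t_k-u/2)$.

For $M<k\le N$, take $g_k=a'\Gamma_1$, where $a'=cu'/T$ and $c$ is small. Then $x_k=x_{M+1}+t_k\Gamma_1$ with $t_k\ge0$ and $t_N\gtrsim u'T$. Set $f_k=a'(t_k+u'/2)$.

Finally, put $x_*=x_m-\frac u4\Gamma(\theta_{m-1}-1)$.

Since $T\ell\ge\Lambda$, we may assume $a/\ell\le u/8$ and $a'/\ell\le u'/8$. All the data then satisfy $f_k\ge\|g_k\|^2/\ell$, so $D(*,k)\ge0$. Pairs on the same ramp have $D=0$, and pairs in $J$ are covered by Lemma S2(c). For the other pairs we use (S8). Note that every step $\Delta x_{i+1}$ with $i\ge m$ has a positive inner product with every $\Gamma(\theta)$.

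- If $j<m$, then $-f_j-\langle g_j,x_k-x_j\rangle=a\{u/2+\langle\Gamma_0,x_k-x_m\rangle\}\ge au/4$, which suffices.
- If $j>M$, the same quantity is $a'\{\langle\Gamma_1,x_{M+1}-x_k\rangle-u'/2\}\ge a'u'/4$, which suffices.
- Let $m+n<j\le M$, with $k<m$ or $k=*$. Lemma S2(d) applies to $x_m-x_j$, and (S11) shows that $x_k-x_m$ contributes with the right sign. The case $m\le j<M-n$, $k>M$ is symmetric.
- Let $m\le j\le m+n$. For $k<m$, the margin $f_k-\|g_k\|^2/\ell\gtrsim u^2/T$ dominates the other terms, because $\kappa_j\le T^{-10}$. The case $M-n\le j\le M<k$ is symmetric. For $k=*$, (S11) gives $-\langle g_j,x_*-x_m\rangle\gtrsim u^2\kappa_j$, while the other terms are $O(u^2\kappa_j^2/\lambda)$.

So the data come from a function in $\mathcal F_\ell$. They satisfy $\|x_0-x_*\|\lesssim uT$ and $f_N\gtrsim u'^2$. $\square$

### III.3 The lower bound in Theorem 3 and necessity in Theorems 1 and 2(ii)

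A one-dimensional Huber function with slope $c\min(\ell,N^{-2})$, started at $x_0=1$, gives $P_N(\ell)\gtrsim\min(1,\ell N^2)$.

Take $\lambda=c\ell$ with $\Lambda\lambda\le\ell$ and $\lambda\le\lambda_0$. If $T<1/\lambda$, then $G_\lambda([T,4T])\lesssim1$ and the Huber bound suffices. It also suffices if $G_\lambda([T,4T])=0$. In the remaining case, apply Lemmas 3 and 1(ii). This proves the lower bound in Theorem 3, and hence necessity in Theorem 2(ii).

For Theorem 1, suppose that (2) holds, and fix $\ell\le C_0$. Apply (2) to $f+\frac\mu2\|x-x^*\|^2$, where $f\in\mathcal F_{L/2}$, and let $\mu\to0$. This shows that the method with $\varepsilon_k\equiv0$ satisfies $f_N\lesssim\|x_0-x^*\|^2$ for all $N$.

If (4) fails, then $G_\lambda([1,T'])\to\infty$ as $T'\to\infty$, for every small $\lambda$. The maximizers are uniformly bounded, so the same is true of $G_\lambda([T,T'])$ for fixed $T$. This contradicts Lemma 3. $\square$

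## IV Necessity in Theorem 2(i)

Suppose that $r=2$ and (4) fails. Fix $\lambda\le\lambda_0$ with $\Lambda\lambda\le sL$, and put $\ell=\Lambda\lambda$. In this section, constants may depend on $\lambda$.

By Lemma 1, there is a set $\mathcal T$ of powers of two, with successive ratios at least $256$, such that
$$\bar G_T:=\min\{1,G_\lambda([T,4T])\}>0,\qquad\sum_{T\in\mathcal T}\bar G_T=\infty.$$
Fix $a=1/100$, then a small $\alpha>0$. Then discard finitely many elements so that every $T\in\mathcal T$ is large. Implied constants do not depend on $\alpha$ or $T$.

Let $\Phi$ be smooth and nondecreasing, equal to $1$ initially, and constant outside the intervals $[T/8,T/4]$. Across each such interval it is multiplied by $1+\alpha^2\bar G_T$, following a fixed rescaled profile. Then $\Phi(t)\to\infty$ and $\Phi(t)\lesssim t^a$. Put
$$K(t)=\Phi(t)\,t^{-2}(1+t^{-a/2}),\qquad\omega(t)=t^{-1/2-a}.$$
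For small $\alpha$, $tK(t)$ is decreasing.

We construct data with $f_k\gtrsim K(k)$ for large $k$, as an orthogonal sum of components. Function values and the quantities $D(j,k)$ add over components. In Steps 1 and 4, $K$ and $\omega$ stand for $K(T)$ and $\omega(T)$.

**Step 1. A turning component for each $T$.** Take $\psi$ and $w$ from Lemma S1 for $[T,4T]$, and put
$$\kappa_k^2=\min\Big\{1,\Big(\sum w_i\Big)^{-1}\Big\}\psi_k^2+\omega^2.$$
This sequence is admissible, and $\sum_{0\le k\le16T}\kappa_k^4\lesssim1$.

Let $\bar u(t)^2=\alpha K\,(T/t)^6$. Apply Lemma S2 on $[T/4,8T]$ with initial speed $\bar u(T/4)$, and mark the resulting data with hats. By Lemmas S1 and S2(a), the numbers $z_k=\log\{u_k^2/\bar u(k)^2\}$ satisfy
$$
-C(\kappa_k+T^{-2a})\le z_k\le C,\qquad
z_k=\begin{cases}O(T^{-2a}),&k\le3T/4,\\ z^*+O(T^{-2a}),&k\ge5T,\end{cases}\tag{S13}
$$
for some $z^*\in[\bar G_T/2,C]$.

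Let $\chi$ be a fixed smooth cutoff, rescaled by $T$. It increases from $0$ to $1$ on $[T/4,T/3]$, equals $1$ on $[T/3,7T]$, and decreases to $0$ on $[7T,8T]$. Define $v_k^T=\chi(k)\hat v_k$. This determines $g_k^T$ and $x_k^T$ through (8). Let $x_*^T$ be the final position.

Determine $f_k^T$ by requiring that it vanish eventually, that $\delta_k^T=\hat\delta_k$ on $[T/2,6T]$, and that $\delta_k^T=0$ elsewhere. Reset $\hat f_k$ to $0$ outside $[T/2,6T]$.

On $[T/2,6T]$ we have $D^T=\hat D$. Call the ranges $k\le3T/4$ and $k\ge5T$ *quiet*. There $\psi_k$ is smaller than any power of $T$, so Lemma S2(b) gives
$$
\|g_k^T\|\lesssim\sqrt{\alpha K}\,\omega,\qquad\|\Delta g_k^T\|\lesssim\sqrt{\alpha K}\,\omega^2,\qquad|\delta_k^T|\lesssim\alpha K\omega^2.\tag{S14}
$$
For all $k$, $g_k^T=\chi(k)\hat g_k+O(1/T)\hat v_{k-1}$. Also $\sum_i\rho(\theta_i-\theta_j)\lesssim1/\omega$. By (S12) and Lemma S2(d), for all $j$ and $k$,
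$$
-C\alpha K\le-\langle g_j^T,x_k^T-x_j^T\rangle\le\frac{CK\kappa_j}\omega,\qquad|\langle v_j^T,x_k^T-x_*^T\rangle|\lesssim\frac K\omega.\tag{S15}
$$

To evaluate $f^T_k$, define
$$F_T(t)=-\frac12\chi(t)^2\bar u(t)^2+\int_t^\infty\frac{3\chi^2\bar u^2}{t'}\,dt'=\frac12\int_t^\infty(\chi^2)'\,\bar u^2\,dt'.$$
Sum (9) over the quiet ranges, using (S13) and (S14), and use that $f_k^T-\hat f_k$ is constant on $[T/2,6T]$. For $k\le8T+1$, this gives
$$
f_k^T=F_T(k)+\hat f_k+(e^{z^*}-1)F_T(\max\{k,6T\})+O(KT^{-2a}).\tag{S16}
$$
For later $k$, $f_k^T=0$. The third term in (S16) is nonpositive, and for $k\le6T$ it is at most $-c\alpha\bar G_TK$.

**Step 2. The reservoir.** Put
$$W(t)=K(t)-\sum_{T\in\mathcal T}\chi(t)^2\bar u(t)^2=(1+O(\alpha))K(t).$$
Let $T_0$ be the constant fixed in Step 6. Define $v_k^0=0$ for $k<T_0$, and
$$v_k^0=\sqrt{W(k)}\,\Gamma(\vartheta_k),\qquad\Delta\vartheta_k=\omega(k),\qquad k\ge T_0.$$
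The squared displacement within a dyadic block at scale $t$ is $O(tK(t)/\omega(t))$. So $x_k^0$ converges to a point $x_*^0$.

Determine $f_k^0$ by $\delta_k^0=W(k)\omega(k)^2/4$ and $f_k^0\to0$. Summing (9) gives, for large $k$,
$$
f_k^0=-\frac{W(k)}2+\int_k^\infty\frac{3W(t)}t\,dt+O(K(k)k^{-2a}).\tag{S17}
$$

Formulas (S9) and (S10) apply to this component, with $\eta_k=O(1/k)$ and $\Delta\eta_k=O(k^{-3/2})$. For $t$ and $i$ within $1/(4\omega(j))$ of a large $j$, they give
$$\langle\Delta g_t^0,\Delta p_i^0\rangle=W(j)\omega(j)^2\{-\rho''(\vartheta_t-\vartheta_i)+o(1)\}\ge\tfrac12W(j)\omega(j)^2.$$
By (S7),
$$
D^0(j,k)\gtrsim K(j)\omega(j)^2(k-j)^2\qquad\text{for }|k-j|\le1/(4\omega(j)).\tag{S18}
$$
For $k\ge T_0$, including $k=*$ with $\vartheta_*=\infty$, we also have
$$
-\langle g_j^0,x_k^0-x_j^0\rangle=W(j)\{1-\rho(\vartheta_k-\vartheta_j)+O(j^{-a})\}.\tag{S19}
$$
Indeed, steps $i$ with $|i-j|>j^{0.6}$ contribute less than any power of $j$. By (S9), each remaining step satisfies
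$$-\langle g_j^0,\Delta x_{i+1}^0\rangle=W(j)\,\omega(i)\{-\rho'(z)+O(j^{-0.4})\rho(z)\},\qquad z=\vartheta_i-\vartheta_j.$$
So (S19) is a Riemann sum for the integral of $-\rho'$.

**Step 3. The total function value.** Let $f_k=f_k^0+\sum_Tf_k^T$. The terms $F_T(k)$ in (S16) and the main terms in (S17) add up to
$$-\frac{K(k)}2+\int_k^\infty\frac{3K(t)}t\,dt=K(k)+\frac32\int_k^\infty\frac{(t^2K(t))'}{t^2}\,dt.$$
The increase of $\Phi$ on $[T/8,T/4]$ contributes $O(\alpha^2\bar G_TK(T))$, and only when $k<T/4$. For small $\alpha$, the third term in (S16) outweighs it. The factor $1+t^{-a/2}$ contributes at most $-cK(k)k^{-a/2}$, which outweighs all the error terms. Thus, for large $k$,
$$
f_k\le K(k)(1-ck^{-a/2})+\hat f_k,\qquad|f_k-K(k)|\lesssim\alpha K(k).\tag{S20}
$$
Here $\hat f_k$ refers to the block containing $k$, and it is zero if there is none.

**Step 4. An equalizing coordinate for each $T$.** The margin that the turning component contributes against the minimizer is
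$$Z_j=\langle g_j^T,x_j^T-x_*^T\rangle-\hat f_j-\|g_j^T\|^2/\ell.$$
This margin is large enough only on average, so we add one coordinate that redistributes it in time.

By (S15), $-C\alpha K\le Z_j\le CK\kappa_j/\omega$. By (S4) and (S15),
$$Z_j=\|v_{j-1}^T\|^2-\Delta\langle x_j^T-x_*^T,v_j^T\rangle+O\Big(K\kappa_j+\frac K{T\omega}\Big).$$
Let $\tau=\lceil T^{1/2+2a}\rceil$, and let $\bar Z_j$ be the average of $Z_i$ over $|i-j|\le\tau$. By Hölder's inequality, the average of $\kappa_i$ over such a window is $O(\tau^{-1/4})$. Hence (S13) and (S15) give
$$
\chi(j)^2\bar u(j)^2-CKT^{-a}\le\bar Z_j\le CK,\qquad\sum_{|i-j|\le\tau}|Z_i|\lesssim K\tau.\tag{S21}
$$

Put $R=\sqrt K\,T^{1-2a}$. For $j\le9T$, define a scalar component by
$$x'_0=R,\qquad v_j'=\frac1R\sum_{i\le j}(Z_i-\bar Z_i).$$
Its function values and its point $x'_*$ are zero. The sequence $Rv'$ is the convolution of $Z$ with a bounded kernel that is supported in $[-\tau,\tau]$ and has sum zero. By (S21) and (8),
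$$
|v_j'|\lesssim\frac{K\tau}R,\qquad g_j'=\frac{\bar Z_j-Z_j+O(K\tau/T)}R,\qquad|g_j'|\lesssim\frac{K\kappa_j}{\omega R},\qquad|x_j'-R|\lesssim\frac{K\tau^2}R.\tag{S22}
$$
In particular, $|g_j'|\,K\tau^2/R\lesssim KT^{-1/2+9a}$.

This coordinate is at rest by time $9T$. On $[9T,15T]$, bring it to rest at $0$ by a smooth nonpositive velocity bump. During the return, $|v_j'|\lesssim R/T$ and $|g_j'|\lesssim R/T^2$. The position stays within $O(R/T)$ of $[0,x'_{9T}]$.

We record three consequences. For all $j$ and $k$,
$$
g_j'x_j'=\bar Z_j-Z_j+O(KT^{-a}),\tag{S23}
$$
$$
-\langle g_j^T,x_k^T-x_j^T\rangle-g_j'(x_k'-x_j')\ge-C\alpha K.\tag{S24}
$$
For $|k-j|\lesssim1/\omega$,
$$
D'(j,k)\ge-CK\big\{\max(\kappa_j,\kappa_k)\,T^{-1+7a}+T^{-1-4a}\big\}|k-j|.\tag{S25}
$$
These follow directly from (S15), (S22) and the bounds for the return, except for (S24) when $j\le9T<k$. In that case $x_k^T=x_*^T$. The left side is then at least $tZ_j+(1-t)\bar Z_j-CKT^{-a}$ for some $t\in[0,1]$, which suffices.

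The squared initial distances of the two components attached to $T$ total $O(KT/\omega+R^2)=O(T^{-3a})$. This is summable over $\mathcal T$, so all the components together form bounded data in one Hilbert space.

**Step 5. Verifying the inequalities for large indices.** For large $k$ we have $\|g_k\|^2/\ell\lesssim\alpha K(k)$. So (S20) gives $f_k\ge\|g_k\|^2/\ell$, and hence $D(*,k)\ge0$.

Now let $j$ and $k$ be large. At most one $T\in\mathcal T$ has $j\in[T/8,16T]$. The components attached to every other element of $\mathcal T$ are at rest near time $j$.

*Case 1: $0<|k-j|\le1/(4\omega(j))$.* Either both indices lie in $[T/2,6T]$, or both lie in one quiet range. In the first situation use Lemma S2(c). In the second, (S7) and (S14) give $|D^T(j,k)|\lesssim\alpha K\omega^2(k-j)^2$, and $\kappa_j,\kappa_k\asymp\omega$. Together with (S18), both situations give
$$D^0(j,k)+D^T(j,k)\gtrsim K\omega^2(k-j)^2+\alpha K\max(\kappa_j,\kappa_k)^4.$$
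By Young's inequality, this dominates the loss in (S25), because $(T^{-1+7a})^{4/3}$ and $T^{-1-4a}$ are both $o(\omega^2)$.

*Case 2: $|k-j|>1/(4\omega(j))$ and $k\le128j$.* By (S8), (S19), (S20) and (S24),
$$D(j,k)\ge(1-C\alpha)K(k)-\{\rho(\vartheta_k-\vartheta_j)+C\alpha\}K(j).$$
If $|k-j|\le j^{0.6}$, then $K(k)=(1+o(1))K(j)$ and $\rho(\vartheta_k-\vartheta_j)\le\rho(1/5)<1$. Otherwise $\rho(\vartheta_k-\vartheta_j)=o(1)$ and $K(k)\gtrsim K(j)$. For small $\alpha$, the right side is positive in both situations.

*Case 3: $k>128j$ or $k=*$.* The components attached to $T$ have reached their final positions by time $k$. By (S8), (S19), (S20) and (S23),
$$D(j,k)\ge-K(j)(1-cj^{-a/2})+W(j)+\bar Z_j-CK(j)j^{-a}.$$
By (S21) and the definition of $W$, this is positive.

So there is $T_1\ge T_0$ such that $D(j,k)\ge0$ whenever $j,k\in[T_1,\infty)\cup\{*\}$.

**Step 6. The initial indices.** Reset $f_k=0$ for $k<T_0$. Then $D$ vanishes among these indices. On all other pairs, $D$ is bounded below. We repair the remaining pairs with one more coordinate. Extra coordinates are used for a similar purpose by Pasechnyuk-Vilensky and Takáč (2026).

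Under a constant unit gradient, (8) gives $v_k\sim-k/4$. Choose $T_0$ so large that, for $k\ge T_0$, each position under this gradient is below all earlier ones, $-v_k>B+1$, and $b_k\ge(B+1)\varepsilon_k+1/2$.

Run the method from $x_0=1$ on $\frac{\mu_0}2(x_+)^2$, where $\mu_0<\ell$ is small. By first-order expansion in $\mu_0$, the positions up to time $T_1+1$ are positive, and from time $T_0$ on each is below all earlier ones. Also $-v_{T_1}\ge(B+1)g_{T_1}$. By induction, $-v_k\ge(B+1)g_k$ and $x_{k+1}\le x_k$ for all $k\ge T_1$.

This coordinate contributes at least
$$\frac{\mu_0}2\Big(1-\frac{\mu_0}\ell\Big)\{(x_j)_+-(x_k)_+\}^2$$
to $D(j,k)$. On the pairs that need repair, this quantity is bounded away from zero. So a large multiple of the coordinate makes every $D(j,k)$ nonnegative.

The interpolation theorem now gives a convex $\ell$-smooth function, with a minimizer, for which $k^2f_k\gtrsim\Phi(k)\to\infty$. Restricting to finitely many data shows that (6) also fails on $\mathcal F_L$. $\square$

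## V Proofs of Corollaries 1 and 2

By Lemma 1, it suffices to estimate $G_\lambda$ for small $\lambda$. We use three estimates.

First, suppose that $d_k=\bar d+\Delta U_k$ for a constant $\bar d$. Summing by parts and completing the square gives
$$
G_\lambda(I)\le\frac1{4\lambda}\sum_{k\in I}\Big\{\lambda\bar d+\frac{\lambda^2}2(U_{k-1}^2+U_k^2)\Big\}_+^2.\tag{S26}
$$

Second, let $\chi$ be a half sine wave on $I$. Suppose that $d_k$ is periodic with positive mean, or is bounded below by a positive constant on $I$. Testing with $\psi=c\sqrt\lambda\,\chi$ gives
$$
G_\lambda(I)\gtrsim\lambda|I|\qquad\text{if }\lambda|I|\ge C.\tag{S27}
$$

Third, let $\bar d=0$ and $U_k=-\Delta Y_{k+1}$. Suppose that $|U_k|,|Y_k|\lesssim\varrho\le1$ on $I$, and that the averages of $U_k^2$ over windows of some fixed length are $\gtrsim\varrho^2$. For $\psi_k=t\chi_k(1+\lambda Y_k)$,
$$-\lambda U_k(\psi_{k+1}^2-\psi_k^2)-(\Delta\psi_{k+1})^2=t^2\Big\{\lambda^2\chi_k^2U_k^2+O\Big(\lambda^3\varrho^3+\frac{\lambda\varrho}{|I|}+\frac1{|I|^2}\Big)\Big\}.$$
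Taking $t=c\lambda\varrho$ gives
$$
G_\lambda(I)\gtrsim\lambda^3\varrho^4|I|\qquad\text{if }\lambda\varrho|I|\ge C.\tag{S28}
$$

**Proof of Corollary 1.** Take $\bar d=1-2\bar\beta$, and take $U$ periodic with mean zero, so that $Y$ is periodic too. In case (i), (S26) gives $G_\lambda=0$ for small $\lambda$, and Theorem 3 gives $\mathrm{err}_N\asymp N^{-2}$.

Put $p=3$ in case (ii) and $p=1$ in case (iii). By (S26)–(S28), $G_\lambda(I)\lesssim\lambda^p|I|$, with a matching lower bound when $\lambda|I|\ge C$. So (7) fails.

Theorem 3 with $\ell=cN^{-1/p}$ gives $\mathrm{err}_N\lesssim N^{-2+1/p}$. Its lower bound gives
$$\mathrm{err}_N\gtrsim\inf_{0<\ell\le1}\ \min\{1,(\ell N^2)^{-1}\}\,e^{c\ell^pN}\gtrsim N^{-2+1/p}.$$
When $\ell N\lesssim1$, the exponential factor is bounded, so no estimate of $G_\lambda$ is needed in that range. $\square$

**Proof of Corollary 2.** (i) Put $U_k=-\sum_{i>k}d_i$ and $Y_k=\sum_{i\ge k}U_i$. By Abel summation, $U_k$ is $k^{-b}$ times a nonzero sinusoid, plus $O(k^{-b-1})$, and $Y_k=O(k^{-b})$. So (S26) gives $G_\lambda(I)\lesssim\lambda^3\sum_{k\in I}k^{-4b}$.

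For $b\le1/4$ and large $T$, (S28) gives $G_\lambda([T,4T])\gtrsim\lambda^3T^{1-4b}$. Both claims follow, using superadditivity of $S_\lambda$ when $b=1/4$.

(ii) For some $\eta>0$, the sequence almost surely has arbitrarily long runs with $d_k\ge\eta$. By (S27), $\sup_TG_\lambda([T,4T])=\infty$ for every small $\lambda>0$. $\square$
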